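\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\cost}{\textsc{cost}}
\newcommand{\fcost}{\textsc{fcost}}
\newcommand{\mcost}{\textsc{mcost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\Raise}{\textsc{Raise}}
\newcommand{\Shift}{\textsc{Shift}}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}

\title{Fair Correlation Clustering: One Cap versus Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study correlation clustering on complete graphs in which each vertex has one
color, and each color has a cap on the fraction of a cluster that it may occupy.
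Ahmadian, Epasto, Kumar, and Mahdian gave approximation algorithms for several
values of a cap shared by all colors. We show that such guarantees do not
survive a second cap value. Unless $\mathrm{P}=\mathrm{NP}$, there is no
$n^{1-\varepsilon}$-approximation that respects the caps exactly, even if every
cap is $1/t_1$ or $1/t_2$ and the positive edges form disjoint cliques. Here the
integers $t_1,t_2$ and the number of colors grow with the number $n$ of vertices.
The same bound holds for both of their fairlet decomposition problems.

For correlation clustering the bound is sharp in two ways. With one cap value
there is an approximation algorithm whose ratio is an absolute constant,
independent of the cap and of the number of colors. With arbitrary caps there is
an $O(n\log n)$-approximation algorithm.
\end{abstract}

\section{Introduction}

A common way to make a clustering fair is to limit the share of each protected
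group, or \emph{color}, in each
cluster~\cite{chierichetti,kdd19,bera,bercea}. Ahmadian, Epasto, Kumar, and
Mahdian~\cite{aekm} applied this requirement to correlation clustering. When no
color may exceed an $\alpha$ fraction of a cluster, they obtained a
$256$-approximation for $\alpha=1/2$ and an $O(C^2)$-approximation for
$\alpha=1/C$, where $C$ is the number of colors. For $\alpha=1/t$ with $t$ an
integer they obtained the ratio $O(t\gamma)$, assuming a $\gamma$-approximation
for fairlet decomposition with median cost.

Their reduction to fairlet decomposition is much more general than these three
cases. It needs only that unions of feasible clusters are feasible, so it also
applies when different colors have different caps, as in~\cite{bera,bercea}.
Different caps are natural whenever some groups are much larger than others. It
is thus reasonable to hope that better fairlet algorithms would carry the
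guarantees over to this setting.

Our main result rules this out. With only two distinct cap values, both of the
form $1/t$ and both part of the input, fair correlation clustering is NP-hard to
approximate within $n^{1-\varepsilon}$. So are the two fairlet decomposition
problems of~\cite{aekm}. The hard instances have polynomially many disjoint
colors, and without the caps they have a clustering of cost zero. We complement
this with a constant-factor approximation for any single cap and an
$O(n\log n)$-approximation for arbitrary caps. Hence one cap costs a constant,
two caps cost nearly $n$, and further caps do not change the exponent. All three
statements concern algorithms that satisfy the caps exactly.

The obstacle to a lower bound is that two caps leave little room to encode
anything. Colors with the same cap have the same allowance in every cluster, so
the caps cannot tie a color to a particular constraint of an NP-hard problem. We
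encode the constraints in the \emph{sizes} of the colors instead. Rounding the
two allowances of a cluster down to integers leaves a gap, which has to be filled
from a few scarce colors. Whether all gaps can be filled at once is governed by a
list of majorization inequalities, one for each scarce color. We show that
choosing the roundings subject to these inequalities is NP-hard, and that evading
the choice means splitting or merging very large cliques.

\para{Related work}
We discuss the results closest to ours and the sources of the ideas we use.

\noindent{\it Algorithms for fair correlation clustering.}
Correlation clustering is due to Bansal, Blum, and Chawla~\cite{bbc}. Fair
versions were introduced in~\cite{aekm} and by Ahmadi et al.~\cite{ahmadi}, and
studied further by Friggstad and Mousavi~\cite{fm}. Chakraborty et
al.~\cite{ccdn} obtained the ratio $O(C^{1.6}\log^{2.81}C)$ for $\alpha=1/C$, and
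$O(C^{3.81})$ when clusters must reproduce the global color proportions. For
arbitrary caps, Ahmadian and Negahbani~\cite{an} gave a bicriteria algorithm that
may output singletons and may exceed the caps by a factor $1+\varepsilon$. They
suspected that some violation is necessary for a ratio as low as theirs.
Theorem~\ref{thm:two} gives a nearly linear lower bound when none is allowed.

\noindent{\it Hardness.}
Correlation clustering is APX-hard without any constraints~\cite{cgw}. The fair
problem is NP-hard when the positive edges form a forest~\cite{casel} or disjoint
cliques~\cite{ccdn}; see~\cite{blaha} for its parameterized complexity. Strong
inapproximability is known when the graph need not be complete~\cite{sz}, and for
pairwise fair $k$-median with overlapping groups~\cite{bandy}. We know of no
published superconstant lower bound for fair correlation clustering on complete
graphs with disjoint colors, with any number of caps.

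\noindent{\it Techniques.}
The majorization inequalities are of the type in Gale's theorem on
flows~\cite{gale}, and the same inequalities occur in preemptive
scheduling~\cite{horn}. Letting two wires cross because their widths differ is an
idea from the switch-flow networks of Garg and Tamassia~\cite{gt}. Both of our
algorithms repair an unconstrained solution, as in~\cite{ccdn}. The algorithm for
one cap has the architecture of Vakilian's algorithm for pairwise fair
$k$-median~\cite{vakilian}, which builds on~\cite{dmv}: a dynamic program with a
small state minimizes a surrogate cost, and a top-down pass repairs the clusters.
In~\cite{vakilian} the colors are repaired independently. A cap couples them
through the cluster size, and Lemma~\ref{lem:repair} handles this coupling.

\section{Problem Statement}
\label{sec:model}

We write $x^+=\max(x,0)$ and $[N]=\{1,\dots,N\}$.

\para{Correlation clustering}
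The input is a complete graph $G$ on a set $V$ of $n$ vertices, whose edges are
divided into positive edges $E^+$ and negative edges $E^-$. A \emph{clustering}
is a partition $\CC$ of $V$. Its cost $\cost(\CC)$ is the number of negative
edges inside clusters plus the number of positive edges between clusters.

\para{Fairness constraints}
The set $V$ is partitioned into color classes $V_c$, and color $c$ has a rational
\emph{cap} $\alpha_c\in(0,1]$. The colors and caps are part of the input. A set
$X$ is \emph{fair} if $|X\cap V_c|\le\alpha_c|X|$ for all $c$, and a clustering
is fair if all its clusters are. A disjoint union of fair sets is fair, so a fair
clustering exists if and only if $V$ is fair. \emph{Fair correlation clustering}
asks, given that $V$ is fair, for a fair clustering of minimum cost.

\para{Fairlet costs}
In~\cite{aekm} a fair clustering $\CP=\{P_1,P_2,\dots\}$ is also called a
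\emph{fairlet decomposition}, and two further costs are attached to it. Let
$\phi(v)\in\{0,1\}^V$ be the indicator vector of $v$ together with its positive
neighbors. Then
\begin{align*}
\fcost(\CP)&=\sum_i|E^-(P_i)|+\sum_{i<j}\min\bigl(|E^+(P_i,P_j)|,|E^-(P_i,P_j)|\bigr),\\
\mcost(\CP)&=\sum_i\ \min_{z\in[0,1]^V}\ \sum_{v\in P_i}\|\phi(v)-z\|_1,
\end{align*}
where $E^\pm(P)$ and $E^\pm(P,P')$ denote the edges of the given sign inside $P$
and between $P$ and $P'$. As shown in~\cite{aekm},
\begin{equation}\label{eq:chain}
\mcost(\CP)\le2\,\fcost(\CP)\le2\,\cost(\CP).
\end{equation}
The second inequality is immediate. For the first, center $P_i$ at its
coordinatewise majority. The coordinates in $P_i$ then contribute at most
$2|E^-(P_i)|$, and those in $P_j$ at most
$\min(|E^+(P_i,P_j)|,|E^-(P_i,P_j)|)$.

\section{Overview of Results}
\label{sec:overview}

In this section we state the three theorems and derive the lower bound from two
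lemmas.

\begin{thm}\label{thm:two}
Fix $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time
algorithm approximates the minimum of $\cost$, of $\fcost$, or of $\mcost$ over
fair clusterings within a factor $n^{1-\varepsilon}$. This holds even if the
positive edges form disjoint cliques and every cap is $1/t_1$ or $1/t_2$, where
the integers $t_1,t_2\le n$ and the number of colors are part of the input.
\end{thm}

Since $C$ and $t=\max(t_1,t_2)$ are at most $n$, the ratios $C^{1-\varepsilon}$
and $t^{1-\varepsilon}$ are excluded too. The next two theorems, proved in
Section~\ref{sec:alg}, show that for the objective $\cost$ neither the number of
caps nor the exponent can be improved.

\begin{thm}\label{thm:one}
If all colors have the same cap $\alpha$, fair correlation clustering has a
deterministic polynomial-time $2403$-approximation algorithm. Here $\alpha$ and
the number of colors are part of the input.
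\end{thm}

\begin{thm}\label{thm:any}
For arbitrary caps, fair correlation clustering has a deterministic
polynomial-time $O(n\log n)$-approximation algorithm.
\end{thm}

The constant in Theorem~\ref{thm:one} is not optimized, and for $\alpha=1/2$ it
is worse than that of~\cite{aekm}. What matters here is that it depends on
neither $\alpha$ nor $C$.

\para{An intermediate problem}
An instance of \Raise{} consists of integers $N,L\ge1$, integers
$0\le p_j\le q_j\le L$ for $j\in[N]$, an integer $0\le B\le N$, a set
$T\subseteq\{0,\dots,L\}$, and integer bounds $\rho(a)\ge0$ for $a\in T$. All
numbers are written in unary. For $S\subseteq[N]$ let
\[
F_S(a)=\sum_{j\notin S}(p_j-a)^++\sum_{j\in S}(q_j-a)^+.
\]
A \emph{solution} is a set $S$ with $|S|\ge B$ and $F_S(a)\le\rho(a)$ for all
$a\in T$. In words, at least $B$ numbers must be raised from $p_j$ to $q_j$,
while the total excess over each threshold stays within its bound.

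The first lemma below is proved in Appendix~\ref{app:raise}, and the second in
Section~\ref{sec:two}.

\begin{lemma}\label{lem:raise}
It is NP-hard to decide whether an instance of \Raise{} has a solution.
\end{lemma}

\begin{lemma}\label{lem:gap}
From an instance of \Raise{} one can compute in polynomial time polynomially
bounded positive integers $Q,U$ with the following property. For any integer
$k_0\ge Q$ one can construct, in time polynomial in the instance and $k_0$, an
integer $k\ge k_0$ and a colored graph with caps, of the form in
Theorem~\ref{thm:two}, such that $k\le n<2k(U+1)$ and:
\begin{itemize}
\item[(a)] if the instance has a solution, some fair clustering has $\cost\le Qn$;
\item[(b)] if it has none, every fair clustering has $\mcost\ge k^2$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:gap} with $k_0=(16Q(U+1)^2)^{\lceil1/\varepsilon\rceil}$. If
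$V$ is not fair, then by (a) the \Raise{} instance has no solution, and we can
answer at once. Otherwise, by~\eqref{eq:chain}, all three optima are at most
$2Qn$ if there is a solution, and all three are at least $k^2/2$ if there is
none. The ratio of these values is
\[
\frac{k^2}{4Qn}>\frac{n}{16Q(U+1)^2}\ge n^{1-\varepsilon},
\]
where the last step uses $n\ge k_0$. An $n^{1-\varepsilon}$-approximation for any
of the three objectives would therefore decide \Raise{}, which is NP-hard by
Lemma~\ref{lem:raise}.
\end{proof}

\section{Two Caps}
\label{sec:two}

In this section we prove Lemma~\ref{lem:gap}. The caps will be $1/(2k)$ and
$1/(2h)$. To see where the construction comes from, consider a set with $u$
vertices of each of $k$ colors of the first kind and $m$ vertices of each of $h$
colors of the second kind. A fair set containing it has at least
\begin{equation}\label{eq:max}
2\max(ku,hm)=ku+hm+|ku-hm|
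\end{equation}
vertices. So $|ku-hm|$ further vertices are needed, and in a fair set of size
below $2k(u+1)$ any other color of the first kind supplies at most $u$ of them.
We choose $u$ so that rounding $ku/h$ down or up to $m$ encodes $p_j$ or $q_j$.

\subsection{Construction}

\para{Parameters}
Given an instance of \Raise{}, put
\[
J=20NL^2,\qquad H=J/2,\qquad h=J^3,\qquad u_j=J^2-J(p_j+q_j)+p_j,
\]
\[
U=\sum_ju_j,\qquad Q=(H+L+1)U+hN.
\]
Note that $2\le J^2-2JL\le u_j\le J^2$. Let $k$ be the least integer with
$k\ge k_0$ and $k\equiv J^2+H\pmod h$. Since $u_j\equiv p_j\pmod J$, we have
$ku_j\equiv Hu_j+J^2p_j\pmod h$. So there is an integer $m_j$ satisfying the
first of the equations
\begin{equation}\label{eq:round}
ku_j-hm_j=Hu_j+J^2p_j,\qquad h(m_j+1)-ku_j=Hu_j+J^2q_j-Jp_j.
\end{equation}
The second follows because the right-hand sides add up to
$Ju_j+J^2(p_j+q_j)-Jp_j=h$. Both right-hand sides are positive, so
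$m_j=\lfloor ku_j/h\rfloor\ge0$.

For $S\subseteq[N]$ define
\[
e_j^S=\begin{cases}J^2p_j&j\notin S,\\ J^2q_j-Jp_j&j\in S,\end{cases}
\qquad\qquad g_S(a)=\sum_j(e_j^S-au_j)^+.
\]
For $0\le a\le L$, the $j$th term of $g_S(a)$ differs from $J^2$ times the $j$th
term of $F_S(a)$ by at most $JL+2JLa\le3JL^2$. Hence
\begin{equation}\label{eq:approx}
|g_S(a)-J^2F_S(a)|\le3NJL^2\le J^2/4\qquad(0\le a\le L).
\end{equation}
Moreover $g_S(L+1)=0$, because $J\ge2L(L+1)$ gives
$(L+1)u_j\ge(L+1)(J^2-2JL)\ge J^2L\ge e_j^S$.

\para{Sizes of the scarce colors}
Let $\CG$ be the set of real functions $g$ on $\{0,\dots,L+1\}$ with $g(L+1)=0$,
\[
U\ge g(0)-g(1)\ge g(1)-g(2)\ge\dots\ge g(L)-g(L+1)\ge0,
\]
and $g(a)\le J^2\rho(a)+J^2/4$ for all $a\in T$. This is a polytope containing
the zero function. The displayed inequalities say that $g$ is convex,
nonincreasing, and $U$-Lipschitz, so $\CG$ is closed under pointwise maximum.
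Therefore a maximizer $g^*$ of $\sum_ag(a)$, which we find by linear programming,
dominates every member of $\CG$. Put $f_c=\lceil g^*(c-1)-g^*(c)\rceil$ for
$c\in[L+1]$. Then $U\ge f_1\ge\dots\ge f_{L+1}\ge0$.

\begin{lemma}\label{lem:tails}
A set $S\subseteq[N]$ satisfies $F_S(a)\le\rho(a)$ for all $a\in T$ if and only
if $g_S(a)\le\sum_{c>a}f_c$ for all $a\in\{0,\dots,L+1\}$.
\end{lemma}
\begin{proof}
We have $g^*(a)\le\sum_{c>a}f_c\le g^*(a)+L+1\le g^*(a)+J^2/4$. The function
$g_S$ is convex, nonincreasing, and $U$-Lipschitz, and it vanishes at $L+1$. If
$F_S\le\rho$ on $T$, then $g_S\in\CG$ by~\eqref{eq:approx}, and so
$g_S(a)\le g^*(a)\le\sum_{c>a}f_c$. Conversely, if $a\in T$ and
$g_S(a)\le\sum_{c>a}f_c$, then~\eqref{eq:approx} gives
$J^2F_S(a)\le J^2\rho(a)+3J^2/4$. Since $F_S(a)$ and $\rho(a)$ are integers,
$F_S(a)\le\rho(a)$.
\end{proof}

\para{The graph}
There are three kinds of colors.
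\begin{center}
\begin{tabular}{l|ccc}
kind & number of colors & vertices per color & cap\\ \hline
anchor & $k+H$ & $U$ & $1/(2k)$\\
filler & $L+1$ & $f_1,\dots,f_{L+1}$ & $1/(2k)$\\
ballast & $h$ & $B+\sum_jm_j$ & $1/(2h)$
\end{tabular}
\end{center}
Form disjoint sets $K_1,\dots,K_N$, where $K_j$ consists of $u_j$ vertices of
each anchor color and $m_j$ vertices of each ballast color. An edge is positive
if and only if it lies inside some $K_j$. The remaining vertices are called
\emph{loose}. They are the fillers and $B$ vertices of each ballast color, so
there are at most $(L+1)U+hB\le Q$ of them. Using $hm_j\le ku_j$ and
$h\le Q\le k$, we get
\begin{equation}\label{eq:n}
2h\le2k\le n\le2kU+Q<2k(U+1).
\end{equation}
The construction thus has the form and size claimed in Lemma~\ref{lem:gap}. It
remains to prove (a) and (b).

\subsection{From a solution to a cheap fair clustering}

\begin{proof}[Proof of Lemma~\ref{lem:gap}(a)]
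Let $S$ be a solution. Removing an element from $S$ does not increase $F_S$, so
we may assume $|S|=B$. Start with the clusters $A_j=K_j$, and for each $j\in S$
add to $A_j$ one loose vertex of every ballast color. This places all ballast
vertices. Let $m'_j\in\{m_j,m_j+1\}$ be the number of vertices of each ballast
color in $A_j$.

We next distribute the fillers so that $A_j$ receives at least $e_j^S$ in total
and at most $u_j$ of each color. Consider the network with an arc of capacity
$f_c$ from the source to each filler color $c$, an arc of capacity $u_j$ from
each $c$ to each $j\in[N]$, and an arc of capacity $e_j^S$ from each $j$ to the
sink. Since the $f_c$ are nonincreasing, a cut with $a$ colors on the source side
has capacity at least
\[
\sum_{c>a}f_c+\sum_j\min(e_j^S,au_j)=\sum_{c>a}f_c+\sum_je_j^S-g_S(a)\ge\sum_je_j^S,
\]
by Lemma~\ref{lem:tails}. So an integral maximum flow gives $A_j$ exactly $e_j^S$
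fillers. As $f_c\le U=\sum_ju_j$, the unused fillers can then be placed without
exceeding $u_j$ of any color in $A_j$.

By~\eqref{eq:round}, $Hu_j+e_j^S=|ku_j-hm'_j|$. Hence, by~\eqref{eq:max},
\[
|A_j|\ge(k+H)u_j+hm'_j+e_j^S=2\max(ku_j,hm'_j).
\]
The cluster $A_j$ has at most $u_j$ vertices of each color of cap $1/(2k)$, and
$m'_j$ of each color of cap $1/(2h)$, so it is fair. Every edge counted in the
cost has a loose endpoint, so the cost is at most $Qn$.
\end{proof}

\subsection{From a cheap fair clustering to a solution}

\begin{proof}[Proof of Lemma~\ref{lem:gap}(b)]
Let $\CP$ be a fair clustering with $\mcost(\CP)<k^2$. We construct a solution.

\emph{Step 1: one fair set per clique.}
Let $\chi_j$ be the indicator vector of $K_j$. Then $\phi(v)=\chi_j$ for
$v\in K_j$, and $\|\chi_i-\chi_j\|_1\ge2k$ for $i\ne j$. Choose an optimal center
for each part of $\CP$, and assign the part to an index $j$ for which $\chi_j$ is
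nearest to that center. Let $A_j$ be the union of the parts assigned to $j$. The
sets $A_j$ are fair and disjoint, and they cover $V$. Call $v$ \emph{misplaced}
if $v\in K_i\cap A_j$ with $i\ne j$. The center $z$ of its part satisfies
$2k\le\|\chi_i-z\|_1+\|\chi_j-z\|_1\le2\|\chi_i-z\|_1$, so $v$ contributes at
least $k$ to $\mcost(\CP)$. Thus fewer than $k$ vertices are misplaced.

\emph{Step 2: the allowance under the cap $1/(2k)$ is $u_j$.}
Let $\hat u_j=\lfloor|A_j|/(2k)\rfloor$. By~\eqref{eq:n},
$\sum_j\hat u_j\le U$. Each anchor color has $U$ vertices, at most $\hat u_j$ of
which lie in $A_j$, so exactly $\hat u_j$ do. Hence $A_j$ has $(k+H)\hat u_j$
anchors, while $K_j$ has $(k+H)u_j$. An anchor that lies in exactly one of these
two sets is misplaced. So the two counts differ by less than $k$, and
$\hat u_j=u_j$.

\emph{Step 3: the allowance under the cap $1/(2h)$ is $m_j$ or $m_j+1$.}
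Let $\hat m_j=\lfloor|A_j|/(2h)\rfloor$, and let $\hat e_j$ be the number of
fillers in $A_j$. We have $|A_j|\ge2\max(ku_j,h\hat m_j)$, and $A_j$ has at most
$h\hat m_j$ ballast vertices. So by~\eqref{eq:max},
\begin{equation}\label{eq:need}
\hat e_j\ge|A_j|-(k+H)u_j-h\hat m_j\ge|ku_j-h\hat m_j|-Hu_j.
\end{equation}
On the other hand, $\hat e_j\le(L+1)u_j$ by Step 2. Therefore
$|ku_j-h\hat m_j|\le(H+L+1)u_j<J\cdot J^2=h$, which forces
$\hat m_j\in\{m_j,m_j+1\}$.

\emph{Step 4: the solution.}
Let $S=\{j:\hat m_j=m_j+1\}$. A ballast color has $B+\sum_jm_j$ vertices, at most
$\hat m_j$ of which lie in $A_j$, so $|S|\ge B$. By~\eqref{eq:round}
and~\eqref{eq:need}, $\hat e_j\ge e_j^S$. The filler colors $1,\dots,a$ supply at
most $au_j$ vertices to $A_j$, so the other filler colors supply at least
$(e_j^S-au_j)^+$. Summing over $j$ gives $g_S(a)\le\sum_{c>a}f_c$ for every $a$.
By Lemma~\ref{lem:tails}, $S$ is a solution.
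\end{proof}

\section{Matching Algorithms}
\label{sec:alg}

In this section we prove Theorems~\ref{thm:one} and~\ref{thm:any}. For
clusterings $\CC,\CD$, let $\dist(\CD,\CC)$ be the number of pairs of vertices
that share a cluster in exactly one of them. If $D(v)\in\CD$ and $A(v)\in\CC$ are
the clusters containing $v$, then
\begin{equation}\label{eq:sym}
\sum_v|D(v)\mathbin{\triangle}A(v)|=2\,\dist(\CD,\CC).
\end{equation}
Both algorithms begin with an unconstrained clustering $\CD$, computed by the
deterministic $3$-approximation algorithm of van Zuylen and
Williamson~\cite{vzw}. Let $\CC^*$ be an optimal fair clustering, of cost $\OPT$.
Then $\dist(\CD,\CC^*)\le\cost(\CD)+\cost(\CC^*)\le4\,\OPT$. So every clustering
$\CC$ with $\dist(\CD,\CC)\le\gamma\,\dist(\CD,\CC^*)$ satisfies
\begin{equation}\label{eq:transfer}
\cost(\CC)\le\cost(\CD)+\dist(\CD,\CC)\le(3+4\gamma)\,\OPT.
\end{equation}

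\subsection{One cap}

\para{Demands}
Let $\alpha$ be the common cap and let $\tau=\lceil1/\alpha\rceil$. A
\emph{demand} is a pair $(m,s)$ of nonnegative integers with
$m/\alpha\le s\le\tau m$. Sums of demands are demands, and
$(m,\lceil m/\alpha\rceil)$ is a demand for every integer $m\ge0$. A set $X$
\emph{meets} $(m,s)$ if $|X|\ge s$ and no color occurs more than $m$ times in
$X$. Such a set is fair. The \emph{deficiency} of $X$ for $(m,s)$ is
\[
|X|-\kappa+(s-\kappa)^+,\qquad\text{where }\kappa=\sum_c\min(|X\cap V_c|,m).
\]
It is zero exactly when $X$ meets $(m,s)$. Inserting or deleting one vertex
changes it by at most one.

The next lemma is where we use that there is only one cap. It says that a list of
demands can be met as soon as their sum can, so no majorization inequalities
arise.

\begin{lemma}\label{lem:repair}
Let $X_1,\dots,X_r$ be disjoint sets with demands $(m_i,s_i)$, and suppose that
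their union meets the sum of the demands. Then we can make every set meet its
demand by moving vertices between the sets one at a time, with the number of
moves at most the total deficiency.
\end{lemma}
\begin{proof}
It suffices to find a move that lowers the total deficiency whenever it is
positive. If some $X_i$ has more than $m_i$ vertices of a color, then some $X_j$
has fewer than $m_j$ of that color. Moving one such vertex from $X_i$ to $X_j$
lowers the deficiency of $X_i$ and does not raise that of $X_j$.

Otherwise no color exceeds its limit in any set, and $|X_j|<s_j$ for some $j$.
Then $|X_i|>s_i$ for some $i$, and $m_i,m_j\ge1$. Since $|X_i|>m_i/\alpha$, at
least $\tau$ colors occur in $X_i$. Since $|X_j|<\tau m_j$, fewer than $\tau$
colors occur $m_j$ times in $X_j$. So $X_i$ has a vertex whose color is below its
limit in $X_j$. Moving it lowers the deficiency of $X_j$ and leaves that of $X_i$
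at zero.
\end{proof}

\para{Plans}
A \emph{plan} is a collection of \emph{boxes}, each with a demand of the form
$(m,s)=(m,\lceil m/\alpha\rceil)$, such that $V$ meets the sum of the demands.
There are two types of boxes.
\begin{itemize}
\item Each $D\in\CD$ has one \emph{old} box. Its initial content is $D$, its
weight is $|D|$, and its demand must satisfy $s\le2|D|$.
\item There may be any number of \emph{new} boxes. A new box is initially empty,
its demand must satisfy $m\ge1$, and its weight is $s$.
\end{itemize}
A box of weight $w$ has \emph{rank} $\lceil\log_3w\rceil$. All weights lie
between $1$ and $n$. The \emph{groups at rank $i$} are the individual boxes of
rank $i$, and one further group that pools all boxes of rank less than $i$. The
content of the pool is the union of the contents of its boxes, and its demand is
the sum of their demands. Let $\delta_i$ be the total deficiency of the groups at
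rank $i$ under the initial contents, and put $\Phi=\sum_i3^i\delta_i$.

The following three lemmas are proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:dp}
A plan minimizing $\Phi$ can be found in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:plan}
Some plan has $\Phi\le60\,\dist(\CD,\CC^*)$.
\end{lemma}

\begin{lemma}\label{lem:execute}
From any plan one can compute in polynomial time a fair clustering $\CC$ with
$\dist(\CD,\CC)\le10\,\Phi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The three lemmas yield a fair clustering $\CC$ with
$\dist(\CD,\CC)\le600\,\dist(\CD,\CC^*)$. Now apply~\eqref{eq:transfer}.
\end{proof}

\subsection{Arbitrary caps}

We use the following theorem of Wolsey~\cite{wolsey}. Let $\psi$ be a
nondecreasing submodular function on a weighted ground set, with values in
$\{0,\dots,M\}$ and $\psi(\emptyset)=0$. Then the greedy algorithm finds a set
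maximizing $\psi$ whose weight is at most $1+\ln M$ times the least weight of
such a set.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Replace each $\alpha_c$ by the largest fraction $a_c/b_c\le\alpha_c$ with
$b_c\le n$. This does not change which sets are fair. The slack
$\sigma_c(X)=a_c|X|-b_c|X\cap V_c|$ is an integer of absolute value at most
$n^2$, and it is additive over disjoint sets. A set is fair exactly when all its
slacks are nonnegative.

Let $X_0$ be the union of the unfair clusters of $\CD$. For a family $\mathcal S$
of fair clusters of $\CD$, put
\[
\psi(\mathcal S)=\sum_c\min\Bigl((-\sigma_c(X_0))^+,\ \sum_{D\in\mathcal S}\sigma_c(D)\Bigr).
\]
This function is nondecreasing, submodular, and at most $n^3$. As $V$ is fair,
$\mathcal S$ maximizes $\psi$ exactly when $X_0\cup\bigcup\mathcal S$ is fair.
Run the greedy algorithm with weights $|D|$, and let $X$ be the resulting fair
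set. Let $\CC$ be obtained from $\CD$ by merging the clusters inside $X$. Then
$\CC$ is fair.

Let $Z$ be the union of the clusters in $\CD\setminus\CC^*$. It contains $X_0$.
It is also the union of the clusters in $\CC^*\setminus\CD$, so it is fair. Hence
$|X|\le(1+3\ln n)|Z|$. By~\eqref{eq:sym}, $|Z|\le2\,\dist(\CD,\CC^*)$. Thus
\[
\dist(\CD,\CC)\le n|X|/2\le n(1+3\ln n)\,\dist(\CD,\CC^*),
\]
and~\eqref{eq:transfer} completes the proof.
\end{proof}

\section{Conclusions}

When caps must be met exactly, and the colors and caps are part of the input,
fair correlation clustering has a constant-factor approximation for one cap
value. For two or more values, the best exponent of $n$ in the ratio is $1$
unless $\mathrm{P}=\mathrm{NP}$. So the dependence on $C$, $t$, and $\gamma$
in~\cite{aekm} can be removed, while the assumption of a shared cap cannot. Our
lower bound uses many colors and small caps, and it says nothing about a fixed
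number of colors or about caps that are fixed constants. We also leave open the
case in which all colors share one upper bound and one lower bound, both given in
the input.

\appendix

\section{Deferred Proofs of Section~\ref{sec:overview}}
\label{app:raise}

We prove Lemma~\ref{lem:raise} through a version of \Raise{} with equations. An
instance of \Shift{} consists of nonnegative integers $x_1,\dots,x_N$, integers
$\Delta\ge1$ and $0\le B\le N$, a finite set $T_0$ of nonnegative integers
containing $0$, and integers $R(a)$ for $a\in T_0$ with
$R(0)=\sum_jx_j+B\Delta$. All numbers are in unary. A solution is a set
$S\subseteq[N]$ such that
\begin{equation}\label{eq:shift}
\sum_{j\notin S}(x_j-a)^++\sum_{j\in S}(x_j+\Delta-a)^+=R(a)
\qquad\text{for all }a\in T_0.
\end{equation}
We think of the $x_j$ as the positions of tokens on a line, and of $S$ as the set
of tokens that are shifted by $\Delta$.

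\begin{lemma}\label{lem:shift}
It is NP-hard to decide whether an instance of \Shift{} has a solution.
\end{lemma}
\begin{proof}
\textsc{3-Partition} is strongly NP-hard even when its numbers are
distinct~\cite{hww}. After the original total is added to every number, a subset
with the required sum must have exactly three elements. So the following problem
is NP-hard: given distinct positive integers $w_1,\dots,w_\nu$ in unary and an
integer $2\le\mu\le\nu$ dividing their sum, can they be divided into $\mu$ bins,
each of sum $\Theta=\frac1\mu\sum_iw_i$? We draw the possible assignments as
wires, and lay the drawing out on the line row by row.

\emph{Wires.}
There is a wire $(i,b)$ of width $w_i$ for each $i\in[\nu]$ and $b\in[\mu]$. Let
$\pi_0$ order the wires by $i$ and then by $b$. Bubble sort gives orders
$\pi_0,\pi_1,\dots,\pi_z$ with $z\le(\nu\mu)^2$, where $\pi_z$ orders the wires
by $b$ and then by $i$, and each step swaps two adjacent wires. Two wires with
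the same $i$ have the same relative order in $\pi_0$ and $\pi_z$, so they are
never swapped. Hence swapped wires always have different widths.

\emph{Tokens.}
Let $\lambda=1+\max_iw_i$ and $\Delta=4\lambda\nu\mu$. For $0\le\ell\le2z+2$,
\emph{row} $\ell$ is the interval $[\ell\Delta,(\ell+1)\Delta)$. It is divided
into $\nu\mu$ \emph{slots} of length $4\lambda$, one for each place in an order.
For each $\ell\in\{0,\dots,2z+1\}$ and each wire, of width $w$ say, create a
\emph{pair} of tokens. They lie in row $\ell$, in the slot given by the wire's
place in $\pi_{\lfloor\ell/2\rfloor}$. Their offsets from the start of the slot
are $\lambda$ and $\lambda+w$ if $\ell$ is even, and $2\lambda$ and $2\lambda+w$
if $\ell$ is odd. Call them the \emph{low} and the \emph{high} token. Shifting a
token moves it to the same slot of row $\ell+1$. We say that the pair
\emph{touches} these two slots.

\emph{Cells.}
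We group consecutive slots into \emph{cells} and give each cell a \emph{quota}.
\begin{itemize}
\item In row $0$, for each $i$, the slots of the wires $(i,\cdot)$ in $\pi_0$
form a cell of quota $(\mu-1)w_i$.
\item In row $2z+2$, for each $b$, the slots of the wires $(\cdot,b)$ in $\pi_z$
form a cell of quota $\Theta$.
\item In row $2y$ with $1\le y\le z$, the two slots where $\pi_{y-1}$ and $\pi_y$
differ form a \emph{crossing} cell. Its quota is the sum of the two widths.
\item Every other slot is touched by two pairs of one wire. It forms a cell whose
quota is the width of that wire.
\end{itemize}
For a cell $X$, let $n_X$ be the number of pairs touching $X$. Let $s_X$ be the
quota of $X$ plus the sum, over those pairs, of the position that the low token
has when it lies in $X$. Call $S$ \emph{good} if, after the tokens in $S$ are
shifted, every cell $X$ contains exactly $n_X$ tokens and their positions sum to
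$s_X$.

\emph{A good set exists if and only if the bins can be filled.}
Suppose that exactly one token of every pair is shifted. Say that a pair has
\emph{bit} $\beta=1$ if this is the high token, and $\beta=0$ otherwise. Then
every cell has the right number of tokens. Relative to the position of its low
token, a pair of width $w$ contributes $w(1-\beta)$ to the cell in its own row
and $w\beta$ to the cell in the next row. The set is good exactly when these
contributions add up to the quota in every cell. Given a division into bins, give
all pairs of wire $(i,b)$ the bit $1$ if $w_i$ is in bin $b$, and the bit $0$
otherwise. This meets all four kinds of quota.

Conversely, let $S$ be good. Every pair touches a slot in an odd row, and that
slot is a cell by itself. The cell must contain two tokens whose offsets are
among $\lambda,\lambda+w,2\lambda,2\lambda+w$ and sum to $3\lambda+w$. Two tokens
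of the same pair give $2\lambda+w$ or $4\lambda+w$. So the cell has one token of
each of its two pairs, and hence exactly one token of every pair is shifted. In a
single-slot cell, the quota now forces the two pairs to have the same bit. In a
crossing cell with widths $w\ne w'$, let $\beta_1,\beta_2$ be the bits of the two
pairs of one wire and $\beta'_1,\beta'_2$ those of the other, with the earlier
row first. The quota gives
\[
w(\beta_1-\beta_2)+w'(\beta'_1-\beta'_2)=0,
\]
so both differences vanish. Thus all pairs of a wire have the same bit. The
quotas in row $0$ say that for each $i$ exactly one wire $(i,b)$ has bit $1$. Put
$w_i$ in that bin $b$. The quotas in row $2z+2$ say that every bin has sum
$\Theta$.

\emph{Being good is a system of the form~\eqref{eq:shift}.}
Let $l_X$ be the left end of cell $X$, and let $T_0$ consist of all the numbers
$l_X$ and $l_X+1$. For $a\in\{l_X,l_X+1\}$ put
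\[
R(a)=\sum_{Y:\,l_Y\ge l_X}(s_Y-a\,n_Y).
\]
All offsets lie in $[\lambda,3\lambda)$. So for any $S$, the left-hand side
of~\eqref{eq:shift} is the same expression with the actual counts and position
sums in place of $n_Y$ and $s_Y$. The values at $l_X$ and $l_X+1$ determine the
total count and the total position sum over the cells from $X$ onward, and these
totals determine the values in each cell. Hence~\eqref{eq:shift} holds if and
only if $S$ is good.

Finally, let $B$ be the number of pairs. The quotas add up to $\mu\sum_iw_i$ in
each of the $2z+1$ inner rows, and also in the first and last rows together. So
the sum of all quotas equals the total width of all pairs. A pair with tokens at
$x$ and $x+w$ thus accounts for $x+(x+\Delta)+w$ in $R(0)=\sum_Xs_X$. This gives
$R(0)=\sum_jx_j+B\Delta$, as required. All numbers are polynomially bounded.
\end{proof}

To pass from equations to inequalities, we shorten each shift slightly, so that
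the constraint at $0$ forces all the other constraints to be tight.

\begin{proof}[Proof of Lemma~\ref{lem:raise}]
Given an instance of \Shift{}, let $T_1=T_0\setminus\{0\}$ and define
\[
d_j(a)=(x_j+\Delta-a)^+-(x_j-a)^+,\qquad d_S(a)=\sum_{j\in S}d_j(a),\qquad
r(a)=R(a)-\sum_j(x_j-a)^+.
\]
Then $S$ is a solution if and only if $|S|=B$ and $d_S(a)=r(a)$ for all
$a\in T_1$. Put $\eta_j=\sum_{a\in T_1}d_j(a)\ge0$ and $W=1+\sum_j\eta_j$. The
instance of \Raise{} has the same $N$ and $B$, and
\[
p_j=Wx_j,\qquad q_j=W(x_j+\Delta)-\eta_j\ge p_j,\qquad T=\{Wa:a\in T_0\},
\]
\[
\rho(Wa)=WR(a)\quad(a\in T_1),\qquad\rho(0)=WR(0)-\sum_{a\in T_1}r(a).
\]
Let $L$ be the largest of the $q_j$ and the elements of $T$.

For $a\in T_1$ we have $F_S(Wa)-\rho(Wa)=W(d_S(a)-r(a))-\xi$ for some $\xi$ with
$0\le\xi\le\sum_j\eta_j<W$. So the constraint at $Wa$ holds if and only if
$d_S(a)\le r(a)$. At $0$, the identity $\sum_{j\in S}\eta_j=\sum_{a\in T_1}d_S(a)$
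gives
\[
F_S(0)-\rho(0)=W\Delta\,(|S|-B)+\sum_{a\in T_1}\bigl(r(a)-d_S(a)\bigr).
\]
If $|S|\ge B$ and the other constraints hold, every term on the right is
nonnegative. The constraint at $0$ then holds if and only if every term is zero.
Therefore the two instances have the same solutions. If some bound $\rho$ is
negative there is no solution, and we output a fixed instance without one. All
numbers are polynomially bounded, so Lemma~\ref{lem:shift} completes the proof.
\end{proof}

\section{Deferred Proofs of Section~\ref{sec:alg}}
\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
We build the plan in order of increasing rank. Within a rank, we choose the
demands of the old boxes in a fixed order, and then add new boxes one at a time.
The state records the current stage of this process and the sum $(m,s)$ of the
demands chosen so far, where $0\le m\le s\le n$.

The deficiency of a single box depends only on the choice made for it. The
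initial content of the pool at rank $i$ does not depend on the plan, so its
deficiency is determined by the state at the start of rank $i$. Whether $V$ meets
the total demand is determined by the final state. Each new box increases $s$, so
the states form an acyclic graph of polynomial size. A shortest path from the
initial state to a final state whose demand $V$ meets gives an optimal plan.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Match $D\in\CD$ with $A\in\CC^*$ if $|D\cap A|>\frac12\max(|D|,|A|)$. Each
cluster is matched at most once. Give each $A\in\CC^*$ a box: the old box of its
partner if it has one, and a new box otherwise. The demand of this box is
$(m,s)=(m,\lceil m/\alpha\rceil)$, where $m$ is the largest number of vertices of
one color in $A$. As $A$ is fair, $s\le|A|$, so $A$ meets the demand. If $A$ is
matched with $D$, then $s\le|A|\le2|D|$ and $|D|\le2|A|$. So the demand is
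allowed, and in all cases the box of $A$ has weight at most $2|A|$. Unmatched old
boxes get the demand $(0,0)$. When every $A$ is put in its box, every box meets
its demand, and hence so does every union of boxes. In particular we have a plan.

Let $D(v)\in\CD$ and $A(v)\in\CC^*$ be the clusters containing $v$, and let
$M_v=\max(|D(v)|,|A(v)|)$. A vertex $v$ changes its box only if $D(v)$ and $A(v)$
are not matched with each other, and then
$|D(v)\mathbin{\triangle}A(v)|\ge M_v/2$. By~\eqref{eq:sym}, the sum of $M_v$
over these vertices is at most $4\,\dist(\CD,\CC^*)$.

The initial deficiency of a group is at most the number of vertices that enter or
leave it. A vertex $v$ that goes between boxes of ranks $a\le b$ enters or leaves
those two boxes and the pools at ranks $a+1,\dots,b$. So it contributes at most
\[
3^a+3^b+\sum_{i=a+1}^b3^i\le\tfrac52\cdot3^b
\]
to $\Phi$. Both boxes have weight at most $2M_v$, so $3^b\le6M_v$. Hence
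$\Phi\le\frac52\cdot6\cdot4\,\dist(\CD,\CC^*)=60\,\dist(\CD,\CC^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:execute}]
We process the ranks $i$ from $\lceil\log_3n\rceil$ down to $0$. Before round
$i$, the boxes of rank at most $i$ together meet the sum of their demands. This
is true at the start by the definition of a plan. In round $i$ we apply
Lemma~\ref{lem:repair} to the groups at rank $i$. A vertex sent to the pool is
put in any of its boxes. Such a box exists, since the procedure of
Lemma~\ref{lem:repair} never sends a vertex to a set with demand $(0,0)$. After
the round the pool meets its demand, which is the invariant for round $i-1$. The
boxes of rank $i$ meet their demands and are not changed again.

Let $y_i$ be the number of moves in round $i$. A move in an earlier round $i'>i$
has at least one end in a box of rank $i'$, so it changes the total deficiency of
the groups at rank $i$ by at most one. Hence
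$y_i\le\delta_i+\sum_{i'>i}y_{i'}$. Writing $Y=\sum_i3^iy_i$, we get
\[
Y\le\Phi+\sum_{i'}y_{i'}\sum_{0\le i<i'}3^i\le\Phi+Y/2,
\]
so $Y\le2\Phi$. Call a vertex $v$ \emph{moved} if its final box differs from its
initial box, and let $b(v)$ be the larger rank of these two boxes. Round $i$
involves only boxes of rank at most $i$, so $v$ made a move in some round
$i\ge b(v)$. Therefore $\sum_{v\text{ moved}}3^{b(v)}\le Y\le2\Phi$.

A box may now be much larger than its weight, so we split it. Consider a nonempty
box of weight $w$ and demand $(m,s)$; then $1\le s\le2w$. While it has at least
$2s$ vertices and at least $s$ moved vertices, remove $s$ moved vertices and make
them a cluster. What remains at the end is one more cluster. All these clusters
meet $(m,s)$, so they are fair. The last one has fewer than $2s$ vertices, or
fewer than $s$ moved vertices and at most $w$ others. Thus all of them have size
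at most $4w$.

Let $\CC$ be the resulting clustering. Two unmoved vertices share a cluster in
$\CC$ if and only if they do in $\CD$. A moved vertex $v$ lies in a cluster of
size at most $3^{b(v)}$ in $\CD$, and of size at most $4\cdot3^{b(v)}$ in $\CC$.
Hence $\dist(\CD,\CC)\le5\sum_{v\text{ moved}}3^{b(v)}\le10\,\Phi$.
\end{proof}

\end{document}
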